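\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{\bf The Complete Set of Moment Conditions and Efficient Debiased Estimation in Dynamic Panel Data with Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
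We find all moment conditions of the dynamic panel regression whose errors have mean zero given the past and the individual effect. With $T$ periods, they are the first differences of products of $k$ consecutive residuals, $k=1,\ldots,T-1$, instrumented by the history. Degree one is Arellano--Bond and degree two is Ahn--Schmidt. Under boundedness conditions, these equalities are also locally sufficient for the model to hold. We derive the semiparametric efficiency bound for slopes, average derivatives and other linear functionals, allowing a nonparametric structural function and two-way fixed effects, and construct a debiased estimator that attains it. No degree can be dropped. Each can identify an effect that all lower degrees leave unrestricted. Even in the panel AR(1) model, Ahn--Schmidt GMM with optimal instruments can have an arbitrarily large variance relative to the bound.
\end{abstract}

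\section{Introduction}
\label{sec-intro}
Treatments in panel data often respond to earlier outcomes and to permanent characteristics that the researcher does not see. The usual way to allow for both is to include an individual fixed effect and to assume that the error has mean zero given that effect, past outcomes, and current and past regressors. Most estimators then difference the effect away and use lagged variables as instruments, following \citet{ab}. \citet{wsx} bring this strategy to double/debiased machine learning \citep[DML;][]{dml}. They estimate average derivatives of a nonparametric structural function with two-way fixed effects, assuming that a Riesz representer exists among the functions of the lagged instruments. This raises two questions. Does the model require such a representer? And how much information is lost by differencing? To answer either, one must know every restriction that the model places on the data.

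Existing answers concern other models. \citet{ch92,ch22} derives the efficiency bound when the exogeneity assumption does not condition on the individual effect. \citet{hahn} studies efficient estimation under the resulting sequential moment restrictions, and \citet{ac} allow them to contain unknown functions. \citet{as} add quadratic moment conditions and show that their list is complete when only zero correlations are assumed; see \citet{bk} for their role near a unit root and \citet{gsw} for nonlinear autoregressions. The survey of \citet[Section 6.3]{b25} presents these quadratic conditions as the addition obtained by conditioning on past outcomes and the effect. \citet{bdg}, extending \citet{b12}, characterize all moment conditions and the efficiency bound under feedback, but require a parametric density for the outcome. \citet{lee} keeps the conditional mean assumption and uses duality to bound features of random coefficients. To our knowledge, neither the complete set of moment conditions nor the efficiency bound has been found for the conditional mean model with an additive effect.

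This paper supplies both. Let $U_t$ be the period-$t$ residual, inclusive of the individual effect, and let $H_t$ be the history observed before the period-$t$ outcome. The complete list is
\begin{equation}
\label{eqintro}
\E\big[\,U_{t+1}\cdots U_{t+k}-U_t\cdots U_{t+k-1}\mid H_t\,\big]=0,\qquad 1\le k\le T-t .
\end{equation}
We call $k$ the degree. The conditions hold because both products are unbiased for the $k$-th power of the effect. Recovering moments of heterogeneity from products across periods is a familiar device under strict exogeneity \citep[e.g.,][]{abon}. The substance of the paper is that the list is exhaustive and that all of it is needed. We make four contributions.

First, we prove that every valid moment function, polynomial or not, is generated by \eqref{eqintro}. We also prove a converse: near a distribution in the model, any distribution that satisfies \eqref{eqintro} admits an individual effect with the required mean independence. The latent variable model is therefore locally the same as a system of $T(T-1)/2$ observable conditional moment restrictions. As in the logit analysis of \citet{dgk}, polynomials in the effect drive the argument. Here their appearance has to be derived, since there is no likelihood to supply them.

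Second, we obtain the efficiency bound for linear functionals of the structural function, together with a necessary and sufficient condition for it to be finite. The new step is to determine the tangent space of the latent variable model. The bound is then computed with the forward filter of \citet{ch92}.

Third, we give an automatic debiased estimator that attains the bound. It solves one convex program per fold and estimates no conditional variances. For a parametric structural function, it needs no smoothness or approximation rate for the optimal instruments.

Fourth, we show that every degree matters. For each $K$, there is a design in which degree $K$ identifies the average derivative with a finite bound, while the lower degrees place no restriction on it. The representer assumed by \citet{wsx} is thus not necessary in their dynamic model. In the linear AR(1) model, the efficiency loss from omitting degree $K$ can be arbitrarily large.

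Section \ref{sec2} sets out the model, and Section \ref{sec3} characterizes its moment conditions. Section \ref{sec4} builds the estimator. Section \ref{sec5} derives the bound and shows that the estimator reaches it. Section \ref{sec6} studies the value of the higher degrees, and Section \ref{sec7} concludes. All proofs are in the appendix.

\section{Framework Setup}
\label{sec2}
We observe $N$ independent copies $W_i$ of $W=(Z_1,Y_1,\ldots,Z_T,Y_T)$, with $T\ge2$ fixed, and omit $i$ where possible. The outcome $Y_t$ is scalar. The vector $Z_t$ contains the treatment $D_t$, the covariates and any external instruments. The vector $Z_1$ also contains time-invariant covariates and presample values such as $Y_0$. Write $H_t=(Z_1,Y_1,\ldots,Y_{t-1},Z_t)$ and $H_{T+1}=W$. The model is
\begin{equation}
\label{mod}
Y_t=g_{0t}(H_t)+\mu+\varepsilon_t,\qquad \E[\varepsilon_t\mid H_t,\mu]=0,\qquad t=1,\ldots,T,
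\end{equation}
where $\mu$ is the unobserved individual effect. Its distribution is unrestricted, as is the response of $Z_t$ to $\mu$ and to the past.

The function $g_0=(g_{01},\ldots,g_{0T})$ belongs to a given linear space $\Gamma$ of measurable functions with at most polynomial growth. The leading case is
\[
g_t(H_t)=\gamma(V_t)+\lambda_t,
\]
where $V_t$ collects lagged outcomes and current and lagged treatments and covariates, and the time effects $\lambda_t$ are parameters. With $\gamma$ nonparametric, this is the dynamic model of \citet{wsx} with sequentially exogenous covariates. With $\gamma$ linear, it is the textbook dynamic panel regression.

The estimand is $\theta_0=\E[\ell(W,g_0)]$, where the known function $\ell$ is linear in $g$ and has polynomial growth in $W$. Taking $\ell(W,g)=\partial\gamma(V_t)/\partial D_{t-s}$ gives an average derivative. Weighted sums of these derivatives and the coefficients of a linear model are also covered. We put $\phi=\ell(W,g_0)-\theta_0$.

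Let $Q$ be the true law of $(W,\mu)$ and $P$ the law of $W$. Define $U_t(g)=Y_t-g_t(H_t)$. A pair $(P',g)$ is \emph{compatible} with the model if $P'$ is the marginal of some law of $(W,\mu)$ under which $\E[U_t(g)\mid H_t,\mu]=\mu$ for all $t$. We drop the argument $g$ when $g=g_0$. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm and $\|\cdot\|=\|\cdot\|_2$. For $h\in\Gamma$, let $\|h\|_r=\sum_t\|h_t(H_t)\|_r$. The symbols $|\cdot|_1$ and $|\cdot|_\infty$ denote the sum and the maximum of the absolute entries of an array, and $C$ is a finite constant that may change from line to line.

\begin{assumption}
\label{a1}
All moments of $W$ are finite.
\end{assumption}

\begin{assumption}
\label{a2}
For some $c_0>0$ and all $t$, $\E[|\varepsilon_t|\mid H_t,\mu]\ge c_0$ and $\E[\varepsilon_t^2\mid H_t,\mu]\le C$ almost surely.
\end{assumption}
\noindent These are regularity conditions. They allow the variance and the shape of the error distribution to depend on the period, the history and the effect.

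\begin{assumption}
\label{a3}
There is a probability measure $\pi$ with at least $T+1$ support points such that $P\otimes\pi$ is absolutely continuous with respect to $Q$.
\end{assumption}
\noindent In words, there are at least $T+1$ values of the effect that no observed history rules out. This holds, for instance, if $\mu$ has infinite support and $W$ has an everywhere positive density given $\mu$. Discrete outcomes and covariates are permitted.

\section{Moment Conditions}
\label{sec3}
Write $U_t^{(k)}=U_tU_{t+1}\cdots U_{t+k-1}$ and $U_t^{(0)}=1$. Since $U_t$ is a function of $H_{t+1}$, we can integrate out the factors one at a time, starting from the last, to get $\E[U_t^{(k)}\mid H_t,\mu]=\mu^k$. Therefore
\begin{equation}
\label{eqR}
\E[R_{tk}\mid H_t]=0,\qquad R_{tk}=U_{t+1}^{(k)}-U_t^{(k)},\qquad 1\le k\le T-t .
\end{equation}
Let $R_t=(R_{t1},\ldots,R_{t,T-t})'$ for $t<T$, and define $R_t(g)$ in the same way from the residuals $U_t(g)$.

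Degree one is the Arellano--Bond condition. Degree two gives the Ahn--Schmidt condition with instruments from $H_t$, because $U_{t+2}(U_{t+1}-U_t)=R_{t2}-U_tR_{t+1,1}$. The first further condition appears at $T=4$:
\[
\E[U_2U_3(U_4-U_1)\mid H_1]=0 .
\]

Call $m\in L^2(P)$ a \emph{valid moment function} if it has mean zero under every law of $(W,\mu)$ that satisfies \eqref{mod} with the same $g_0$ and has a bounded density with respect to $Q$. This is weaker than having mean zero throughout the model. Let $\M_K$ be the closure in $L^2(P)$ of the sums $\sum_t\sum_{k\le K}b_{tk}(H_t)R_{tk}$ with bounded $b_{tk}$, and let $\M=\M_{T-1}$.

\begin{theorem}
\label{th1}
Under Assumptions \ref{a1} to \ref{a3}, the following are equivalent for $m\in L^2(P)$:
\begin{enumerate}
\item[(a)] $m$ is a valid moment function;
\item[(b)] $m=\sum_{t=1}^{T-1}\sum_{k=1}^{T-t}b_{tk}(H_t)R_{tk}$ for some measurable functions $b_{tk}$;
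\item[(c)] $m\in\M$.
\end{enumerate}
The coefficients in (b) are almost surely unique.
\end{theorem}

Uniqueness means that no choice of instruments reproduces one degree from the others. As a check, let $Y_t$ be binary, with no covariates and $g_0=0$. The theorem yields $\sum_t2^{t-1}(T-t)=2^T-T-1$ linearly independent restrictions, which is the number imposed by exchangeability.

We next ask whether the equalities suffice for an individual effect to exist. Globally they do not, because the model also implies inequalities such as $\mathrm{Cov}(U_1,U_2)\ge0$. Locally they do.

\begin{theorem}
\label{th2}
Suppose that Assumptions \ref{a1} to \ref{a3} hold, that $\mu$ is bounded, and that $Q\ge c_1P\otimes\pi$ for some $c_1>0$. Then there is $\eta>0$ with the following property. Let $P'$ be a probability measure and $g\in\Gamma$, with $|dP'/dP-1|\le\eta$ and $\max_t|g_t-g_{0t}|\le\eta$ almost surely. Then $(P',g)$ is compatible with the model if and only if $\E_{P'}[R_t(g)\mid H_t]=0$ for all $t$.
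\end{theorem}

The extra conditions hold, for example, in an autoregression with logistic errors and a bounded effect of infinite support. Setting $P'=P$ shows that, within this neighborhood of $g_0$, the sharp identified set is the solution set of \eqref{eqR}.

The higher degrees rely on past residuals being in the conditioning set. \citet{wsx} also consider models in which lagged outcomes or some covariates are excluded from it. If the residuals then remain nondegenerate, differences are the only valid moments.

\begin{proposition}
\label{prop1}
Replace the exogeneity condition in \eqref{mod}, and in the definition of validity, by $\E[\varepsilon_t\mid H_t^\circ,\mu]=0$, where the $H_t^\circ$ are increasing subvectors of $W$. Suppose that Assumptions \ref{a1} and \ref{a3} hold and $\E[\varepsilon_t^2\mid H_t^\circ,\mu]\le C$. Suppose also that there are bounded functions $\zeta_u$ of $(W,\mu)$ with $\E[\zeta_u\mid H_T^\circ,\mu]=0$ and $\E[\zeta_u\varepsilon_t\mid H_T^\circ,\mu]=1\{u=t\}$ for all $u,t$. Then every valid moment function has the form $\sum_{t<T}b_t(H_t^\circ)(U_{t+1}-U_t)$.
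\end{proposition}
\noindent Such $\zeta_u$ exist if, for example, the errors are Gaussian given $(H_T^\circ,\mu)$ with a covariance matrix whose eigenvalues are bounded away from zero. From now on we work with model \eqref{mod}.

\section{Estimation}
\label{sec4}
\subsection{Overview}
A debiased estimator averages $\ell(W,\widehat g)$ plus a moment function chosen to cancel the first-order effect of $\widehat g-g_0$. Theorem \ref{th1} lists the candidates. To compare them, we first orthogonalize the vectors $R_t$ as in \citet{ch92}. Going backward from $t=T-1$, define
\[
\tR_t=R_t-\sum_{u=t+1}^{T-1}\Phi_{tu}\tR_u,\qquad
\Phi_{tu}=\E[R_t\tR_u'\mid H_u]\Sigma_u^{-1},\qquad
\Sigma_t=\E[\tR_t\tR_t'\mid H_t].
\]
Lemma \ref{lem3} shows that the inverses exist and that the orthogonal projection on $\M$ is
\begin{equation}
\label{eqproj}
\Pi\varphi=\sum_{t<T}\E[\varphi\tR_t\mid H_t]'\Sigma_t^{-1}\tR_t .
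\end{equation}

For a direction $h\in\Gamma$, let $\dot R_t[h]=-\partial_\tau R_t(g_0+\tau h)|_{\tau=0}$, and define
\begin{gather*}
J_t[h]=\E[\dot R_t[h]\mid H_t],\qquad
\tJ_t[h]=J_t[h]-\sum_{u=t+1}^{T-1}\E[\Phi_{tu}\tJ_u[h]\mid H_t],\\
S_h=\sum_{t<T}\tJ_t[h]'\Sigma_t^{-1}\tR_t,\qquad
\I(h)=\|S_h\|^2=\sum_{t<T}\E\big[\tJ_t[h]'\Sigma_t^{-1}\tJ_t[h]\big].
\end{gather*}
By Lemma \ref{lem4}, these objects are well defined and
\begin{equation}
\label{eqJ}
\E[R_tS_h\mid H_t]=J_t[h].
\end{equation}
So $\E[mS_h]$ is the rate at which the mean of a moment function $m$ falls when $g$ moves in the direction $h$. The debiasing terms that yield a Neyman orthogonal score therefore form the set
\[
\A=\{m\in\M:\ \E[mS_h]=\E[\ell(W,h)]\text{ for all }h\in\Gamma\}.
\]
The debiasing term of \citet{wsx} is a single instrumented difference, and so lies in $\A\cap\M_1$. The smallest variance available from degrees up to $K$, with optimal instruments, is
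\[
\Psi_K=\inf\{\|\phi+m\|^2:\ m\in\A\cap\M_K\},\qquad \inf\emptyset=\infty .
\]
When the closed affine set $\A$ is nonempty, let $m^*$ minimize $\|\phi+m\|$ over it, and put $\psi^*=\phi+m^*$ and $\Psi^*=\|\psi^*\|^2=\Psi_{T-1}$.

\subsection{Estimation Algorithm}
The recursions above involve many regressions on the whole history. We avoid them by minimizing the sample variance of the score subject to approximate orthogonality. This combines the automatic debiasing of \citet{cns} with the constrained variance minimization of \citet{jm}.

Choose a dictionary of directions $d_1,d_2,\ldots\in\Gamma$ and a dictionary of moment functions $r_l(W,g)=b_l(H_{t_l})R_{t_lk_l}(g)$, $l=1,2,\ldots$. We use the first $q$ directions and the vector $r=(r_1,\ldots,r_p)'$. The tuning constants are $L\ge1$ and $\kappa>0$, and all four of $p,q,L,\kappa$ may depend on $N$.

\begin{algorithm}[Efficient debiased estimator of $\theta_0$]\label{ag1}\
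\begin{enumerate}
\item Split the individuals into a fixed number $F\ge3$ of folds of nearly equal size. Fold indices are taken modulo $F$.
\item For each fold $f$:
\begin{enumerate}
\item Construct $\widehat g_f\in\Gamma$ from the data outside folds $f$ and $f+1$.
\item On fold $f+1$, compute the sample mean $\widehat M_j$ of $\ell(W,d_j)$ and the sample mean $\widehat G_{jl}$ of $-\partial_\tau r_l(W,\widehat g_f+\tau d_j)|_{\tau=0}$, for $j\le q$ and $l\le p$.
\item Let $\widehat\rho_f$ minimize the sample variance on fold $f+1$ of $\ell(W,\widehat g_f)+\rho'r(W,\widehat g_f)$, subject to
\[
|\rho|_1\le L,\qquad |\widehat M-\widehat G\rho|_\infty\le\kappa .
\]
Set $\widehat\rho_f=0$ if no $\rho$ is feasible.
\item For $i$ in fold $f$, set $\widehat\psi_i=\ell(W_i,\widehat g_f)+\widehat\rho_f'r(W_i,\widehat g_f)$.
\end{enumerate}
\item Report $\widehat\theta=N^{-1}\sum_i\widehat\psi_i$ and $\widehat\Psi=N^{-1}\sum_i(\widehat\psi_i-\widehat\theta)^2$.
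\end{enumerate}
\end{algorithm}

Time effects are handled by including period dummies among the $d_j$, so no cross-sectional demeaning is needed.

\section{Asymptotic Theory}
\label{sec5}
We begin with the lower bound. A \emph{regular path} in direction $h\in\Gamma$ is a family of compatible pairs $(P_\tau,g_0+\tau h)$ with $P_0=P$, such that $P_\tau$ is differentiable in quadratic mean at zero and each moment of $W$ stays bounded as $\tau\to0$. Along it, the estimand is $\theta(\tau)=\E_{P_\tau}[\ell(W,g_0+\tau h)]$. An estimator $\widetilde\theta$ is \emph{regular} if $\sqrt N(\widetilde\theta-\theta(u/\sqrt N))$ has the same limit law under $P_{u/\sqrt N}$ for every such path and every real $u$.

\begin{theorem}
\label{th3}
Suppose that Assumptions \ref{a1} to \ref{a3} hold.
\begin{enumerate}
\item[(a)] The infimum of the Fisher information over regular paths in direction $h$ is $\I(h)$.
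\item[(b)] The set $\A$ is nonempty if and only if $(\E[\ell(W,h)])^2\le C\,\I(h)$ for some $C$ and all $h\in\Gamma$. If it is empty, no regular estimator of $\theta_0$ exists.
\item[(c)] If $\A$ is nonempty, $\psi^*$ is the efficient influence function, and the limit law of every regular estimator is a convolution of $N(0,\Psi^*)$ with another law. With the convention $0/0=0$,
\[
\Psi^*=\|\phi-\Pi\phi\|^2+\sup_{h\in\Gamma}\frac{\big(\E[\ell(W,h)+\phi S_h]\big)^2}{\I(h)} .
\]
\end{enumerate}
\end{theorem}

In a linear model $g=\sum_{j\le q}\beta_jd_j$, the information matrix for $\beta$ is thus $\sum_t\E[\tJ_t'\Sigma_t^{-1}\tJ_t]$, where $\tJ_t$ has columns $\tJ_t[d_j]$.

We now give conditions under which Algorithm \ref{ag1} attains $\Psi^*$.

\begin{assumption}
\label{a4}
The instruments satisfy $|b_l|\le1$, and for each $(t,k)$ those attached to $R_{tk}$ span a dense subspace of the functions of $H_t$ in $L^4(P)$. The directions span a dense subspace of $(\Gamma,\|\cdot\|_2)$, and $\sum_t|d_{jt}(H_t)|+|\ell(W,d_j)|\le C(1+|W|_1)^C$ for all $j$. Each $d_j$ is among the first $q$ directions for large $N$.
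\end{assumption}
\noindent Indicators of boxes with rational corners satisfy the condition on the instruments for every $P$.

Let $M_j=\E[\ell(W,d_j)]$ and $G_{jl}=\E[r_l(W,g_0)S_{d_j}]$. By \eqref{eqJ}, these are the population versions of $\widehat M_j$ and $\widehat G_{jl}$.

\begin{assumption}
\label{a5}
The set $\A$ is nonempty and $\kappa\to0$. There is a sequence $\delta_N\ge\sqrt{\ln(2pq)/N}$ with $L\delta_N=o(\min\{\kappa,N^{-1/4}\})$ such that, for each $f$:
\begin{enumerate}
\item[(a)] $\|\widehat g_f-g_0\|_{4T}+\|\ell(W,\widehat g_f-g_0)\|_4=O_p(\delta_N)$;
\item[(b)] $\widehat g_f-g_0=\sum_{j\le q}x_jd_j+e$, with $\kappa|x|_1=o_p(N^{-1/2})$ and $\|e\|_2=O_p(N^{-1/2})$;
\item[(c)] there are vectors $\rho_N$ with $|\rho_N|_1\le L$, $\|\rho_N'r(W,g_0)-m^*\|\to0$ and $|M-G\rho_N|_\infty=o(\kappa)$.
\end{enumerate}
\end{assumption}
\noindent The last requirement follows from $\|\rho_N'r(W,g_0)-m^*\|=o(\kappa)$. With $L$ bounded and $\kappa=N^{-1/4}$, the rates are of the $N^{-1/4}$ type usual in DML, and no eigenvalue condition on $G$ is needed. Because the moments are nonlinear in $g$, part (a) uses a strong norm, whereas the rate condition of \citet{wsx} uses a projected norm.

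\begin{theorem}
\label{th4}
Under Assumptions \ref{a1} to \ref{a5},
\[
\sqrt N(\widehat\theta-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N\psi^*(W_i)+o_p(1)\dto N(0,\Psi^*),\qquad \widehat\Psi\pto\Psi^*,
\]
and $\widehat\theta$ is regular.
\end{theorem}

For parametric structural functions, including the linear dynamic panel model with the normalization $\lambda_1=0$, Assumption \ref{a5} follows from identification alone.

\begin{corollary}
\label{cor1}
Let $\Gamma$ have a finite basis $d_1,\ldots,d_q$, and write $g_\beta=\sum_j\beta_jd_j$. Suppose that Assumptions \ref{a1} to \ref{a4} hold and that $\I(h)>0$ for $h\ne0$. Suppose that the true value $\beta_0$ is the only point of a compact set $\mathcal B$ at which $\E[R_t(g_\beta)\mid H_t]=0$ for all $t$. In step 2(a), minimize $\sum_{l\le N}2^{-l}\,\overline r_l(\beta)^2$ over $\mathcal B$, where $\overline r_l(\beta)$ is the sample mean of $r_l(W,g_\beta)$. Take $p=N$, $L=\ln N$ and $\kappa=N^{-1/4}$. Then the conclusions of Theorem \ref{th4} hold.
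\end{corollary}

\section{The Value of the Higher Degrees}
\label{sec6}
A moment condition can be algebraically new and still carry no information about $g_0$. The next result shows that this is not the case for any degree. Let $\I_K(h)$ be the squared norm of the projection of $S_h$ on $\M_K$, which is the information in the conditions of degree at most $K$.

\begin{theorem}
\label{th5}
Let $T\ge3$ and $2\le K\le T-1$. All laws below satisfy Assumptions \ref{a1} to \ref{a3}.
\begin{enumerate}
\item[(a)] Let $g_t=\gamma(D_t)+\lambda_t$, where $\gamma$ is any function with a continuous derivative of polynomial growth, and let $\theta_0=\E[\gamma_0'(D_T)]$. There is a law under which the conditions of degree below $K$ hold at $\gamma(d)=\gamma_0(d)+\beta d$ for every real $\beta$, whereas one condition of degree $K$ identifies $\theta_0$. Under this law, $\Psi_K<\infty=\Psi_{K-1}$.
\item[(b)] Let $g_t=\beta Y_{t-1}+\lambda_t$ with $\lambda_1=0$, and let $\theta_0=\beta_0$. There are laws with $\beta_0=1-\delta$ and constants $0<c,C<\infty$ such that $\Psi_{K-1}\ge c\,\delta^{-2}$ and $\Psi_K\le C$ for all small $\delta>0$.
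\item[(c)] Suppose that $h=(D_1,\ldots,D_T)$ belongs to $\Gamma$. For every $Q$ there is a law $Q^*$ with the same $g_0$ such that, for all but countably many $\tau\in(0,1)$, the law $(1-\tau)Q+\tau Q^*$ has $\I_1(h)<\I_2(h)<\cdots<\I_{T-1}(h)$.
\end{enumerate}
\end{theorem}

In part (a), the treatment starts in the last period and its dose depends on the signs of the preceding $K-1$ shocks. The lagged instruments do not predict the mean dose, but a product of residuals does. Part (b) concerns the near unit root region studied by \citet{bb}, where lagged levels are weak instruments. There the extra information comes from the dependence of volatility on past shocks. Both designs are built to isolate one degree, and we do not claim that gains of this size are typical. Part (c) shows that strict gains at every degree occur arbitrarily close to any design.

\section{Conclusion}
\label{sec7}
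The Arellano--Bond and Ahn--Schmidt conditions are the first two of $T-1$ families implied by sequential exogeneity given the individual effect. These families generate every valid moment function, describe the model locally, and determine its efficiency bound. A debiased estimator built on them attains the bound.

Three questions remain open. The first is to describe the inequalities needed for a global version of Theorem \ref{th2}. The second is to extend the characterization to several individual effects. The third is practical: long products of residuals are noisy, and our asymptotic theory does not say how many degrees to use at a given sample size.

\appendix
\section{Proofs}
Write $\G_t=\sigma(H_t,\mu)$ and
\begin{equation}
\label{eqzeta}
\zeta_t=\frac{\sgn\varepsilon_t-\E[\sgn\varepsilon_t\mid\G_t]}{\E[|\varepsilon_t|\mid\G_t]} .
\end{equation}
By Assumption \ref{a2}, $\zeta_t$ is bounded. Both $\zeta_t$ and $\varepsilon_t$ are $\G_{t+1}$-measurable with mean zero given $\G_t$. Hence
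\begin{equation}
\label{eqbi}
\E[\zeta_u\varepsilon_t\mid\G_{\max(u,t)}]=1\{u=t\}.
\end{equation}
Let $\mathcal V$ be the space of bounded mean zero functions $v(W,\mu)$ with $\E[v\varepsilon_t\mid\G_t]=0$ for all $t$. We use two changes of measure.
\begin{enumerate}
\item[(T1)] If $v\in\mathcal V$ and $\tau$ is small, $(1+\tau v)Q$ satisfies \eqref{mod} with the same $g_0$.
\item[(T2)] If the functions $h_t(H_t)$ are uniformly small, $\prod_t(1+h_t\zeta_t)\,Q$ is a probability measure under which $\varepsilon_t$ has mean $h_t$ given $\G_t$.
\end{enumerate}
The first is immediate. For the second, the $t$-th factor is $\G_{t+1}$-measurable with mean one given $\G_t$, so the new conditional mean is $\E[(1+h_t\zeta_t)\varepsilon_t\mid\G_t]=h_t$.

\subsection{Proof of Theorem \ref{th1} and Proposition \ref{prop1}}
\begin{lemma}
\label{lem1}
If $m\in L^2(Q)$ has mean zero and is orthogonal to $\mathcal V$, then $m=\sum_t\alpha_t\varepsilon_t$ with $\alpha_t=\E[m\zeta_t\mid\G_t]$.
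\end{lemma}
\begin{proof}
For a bounded function $\varphi(W,\mu)$, put $v=\varphi-\sum_u\E[\varphi\varepsilon_u\mid\G_u]\zeta_u$. It is bounded, and \eqref{eqbi} gives $\E[v\varepsilon_t\mid\G_t]=0$. Thus $v-\E v\in\mathcal V$, and
\[
0=\E[mv]=\E\Big[\varphi\Big(m-\sum_u\alpha_u\varepsilon_u\Big)\Big].
\]
The claim follows because $\varphi$ is arbitrary.
\end{proof}

The coefficients $\alpha_t$ depend on $\mu$, although $m$ does not. The next lemma determines when this is possible. Define a \emph{chain} to be a family of functions of $H_t$,
\[
c_{tk}\quad(1\le t\le T+1,\ 0\le k\le T+1-t),\qquad A_{tk},B_{tk}\quad(1\le t\le T,\ 0\le k\le T-t),
\]
such that, for $t\le T$ and with $A_{tk}=B_{tk}=0$ outside the stated range,
\begin{equation}
\label{eqchain}
c_{1k}=0,\qquad c_{t+1,k}=A_{tk}+B_{tk}U_t,\qquad c_{tk}=A_{tk}+B_{t,k-1}.
\end{equation}

\begin{lemma}
\label{lem2}
\begin{enumerate}
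\item[(i)] Every chain satisfies $c_{T+1,0}=\sum_t\sum_{k\ge1}A_{tk}R_{tk}$.
\item[(ii)] Every array $(A_{tk})_{k\ge1}$ extends to a chain, and a chain is determined by $c_{T+1,0}$.
\item[(iii)] Suppose that $m(W)=\sum_t\alpha_t(H_t,a)(U_t-a)$ holds $P$-almost surely for each of $T+1$ distinct numbers $a$. Then $m=c_{T+1,0}$ for some chain.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\Var(U_t\mid H_t)\ge\E[\varepsilon_t^2\mid H_t]>0$,
\begin{equation}
\label{eqnd}
A(H_t)+B(H_t)U_t=0\text{ a.s.}\quad\Longrightarrow\quad A=B=0\text{ a.s.}
\end{equation}

(i) Let $\Xi_t=\sum_kc_{tk}U_t^{(k)}$, so that $\Xi_1=0$ and $\Xi_{T+1}=c_{T+1,0}$. By \eqref{eqchain},
\[
\Xi_{t+1}=\sum_{k=0}^{T-t}\big(A_{tk}U_{t+1}^{(k)}+B_{tk}U_t^{(k+1)}\big),\qquad
\Xi_t=\sum_{k=0}^{T-t}\big(A_{tk}U_t^{(k)}+B_{tk}U_t^{(k+1)}\big).
\]
Hence $\Xi_{t+1}-\Xi_t=\sum_{k\ge1}A_{tk}R_{tk}$. Sum over $t$.

(ii) Start from $c_{1k}=0$. Given $(c_{tk})_k$, set $A_{t0}=c_{t0}$ and $B_{t,k-1}=c_{tk}-A_{tk}$, and define $c_{t+1,k}$ by \eqref{eqchain}. This produces a chain. In the other direction, $(c_{t+1,k})_k$ determines $(A_{tk},B_{tk})_k$ by \eqref{eqnd}, and hence determines $(c_{tk})_k$.

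(iii) Put $m_t(a)=\sum_{u<t}\alpha_u(H_u,a)(U_u-a)$, a function of $H_t$. We show by backward induction that, at the $T+1$ given points,
\[
m_t(a)=\sum_{k=0}^{T+1-t}c_{tk}(H_t)\,a^k .
\]
This holds at $t=T+1$ with $c_{T+1,0}=m$. If it holds at $t+1$, then
\begin{equation}
\label{eqstep}
\sum_{k=0}^{T-t}c_{t+1,k}\,a^k=m_t(a)+\alpha_t(H_t,a)(U_t-a).
\end{equation}
The right side is affine in $U_t$, with coefficients that are functions of $H_t$. Inverting the Vandermonde matrix of $T-t+1$ of the points gives $c_{t+1,k}=A_{tk}+B_{tk}U_t$ for some functions $A_{tk},B_{tk}$ of $H_t$. Substitute this into \eqref{eqstep} and apply \eqref{eqnd} at each of the $T+1$ points. We obtain
\[
\alpha_t(H_t,a)=\sum_kB_{tk}a^k,\qquad m_t(a)=\sum_k(A_{tk}+aB_{tk})a^k .
\]
This is the claim at $t$, with $c_{tk}=A_{tk}+B_{t,k-1}$. Finally, $m_1(a)=0$. A polynomial of degree at most $T$ with $T+1$ roots is zero, so $c_{1k}=0$ for all $k$.
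\end{proof}

Parts (i) and (ii) show that the coefficients in Theorem \ref{th1}(b) are unique.

\begin{lemma}
\label{lem3}
Each $\Sigma_t$ is almost surely nonsingular. The spaces $\mathcal R_t=\{b(H_t)'\tR_t\}\cap L^2(P)$ are closed and mutually orthogonal. Their sum equals $\M$ and contains every square-integrable function of the form $\sum_tb_t(H_t)'R_t$. Moreover, \eqref{eqproj} holds.
\end{lemma}
\begin{proof}
Suppose that $\tR_u\in L^2$ and that the first two claims hold for all indices $u>t$. Coordinate by coordinate, $\Phi_{tu}\tR_u$ is the projection of $R_t$ on $\mathcal R_u$. So $\tR_t\in L^2$ and $\E[\tR_t\tR_u'\mid H_u]=0$, which gives $\mathcal R_t\perp\mathcal R_u$. If $\Sigma_t$ were singular with positive probability, a measurable null vector $b(H_t)$, not almost surely zero, would give $b'\tR_t=0$. This contradicts the uniqueness of coefficients. The space $\mathcal R_t$ is closed because $b'\tR_t\mapsto\Sigma_t^{1/2}b$ is an isometry onto an $L^2$ space. This completes the induction.

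A function $m=\sum_tb_t'R_t$ can be rewritten as $\sum_t\widetilde b_t(H_t)'\tR_t$. Let $u$ be the largest index in this sum. Given $H_u$, all the coefficients are constants, so
\[
\E[m^2\mid H_u]=\E\Big[\Big(\sum_{t<u}\widetilde b_t'\tR_t\Big)^2\,\Big|\,H_u\Big]+\widetilde b_u'\Sigma_u\widetilde b_u .
\]
If $m\in L^2$, both terms are integrable. Repeating the argument gives $m\in\bigoplus_t\mathcal R_t$. In particular, $\M\subset\bigoplus_t\mathcal R_t$.

Conversely, suppose that $\mathcal R_u\subset\M$ for $u>t$. For bounded $b(H_t)$, we have $b'\tR_t=b'R_t-\sum_{u>t}b'\Phi_{tu}\tR_u\in\M$. Truncating a general $b$ gives $\mathcal R_t\subset\M$. Formula \eqref{eqproj} is the sum of the projections on the spaces $\mathcal R_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By (T1), a valid $m$ has mean zero and is orthogonal to $\mathcal V$. Lemma \ref{lem1} gives $m(W)=\sum_t\alpha_t(H_t,\mu)(U_t-\mu)$ almost surely under $Q$. By Assumption \ref{a3}, the identity also holds almost surely under $P\otimes\pi$. By Fubini's theorem, it holds $P$-almost surely with $\mu$ replaced by $a$, for $\pi$-almost every $a$. There are at least $T+1$ such values, so Lemma \ref{lem2} yields (b).

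Lemma \ref{lem3} shows that (b) implies (c). Sums with bounded coefficients are valid by \eqref{eqR}, and validity is preserved under limits in $L^2(P)$. So (c) implies (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}]
Equation \eqref{eqbi}, (T1) and Lemma \ref{lem1} hold with $\G_t=\sigma(H_t^\circ,\mu)$ and the assumed $\zeta_u$. As above, $m=\sum_t\alpha_t(H_t^\circ,a)(U_t-a)$ holds $P$-almost surely for two distinct values of $a$.

Suppose that $A+\sum_tB_tU_t=0$ with coefficients that are functions of $H_T^\circ$. Multiplying by $\zeta_u$ and conditioning on $\G_T$ gives $B_u=0$, and then $A=0$. Apply this to the difference of the two representations of $m$. It shows that $\alpha_t$ is the same at both values and that $\sum_t\alpha_t=0$. Summation by parts gives $m=-\sum_{t<T}(\alpha_1+\cdots+\alpha_t)(U_{t+1}-U_t)$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
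Necessity follows from the derivation of \eqref{eqR}. For sufficiency, we construct a signed measure for $(W,\mu)$ with the required marginal and absorb it into a positive one. In the binary exchangeable case, such signed mixtures are known from finite versions of de Finetti's theorem \citep{ks}.

In this proof, $U_t$ and $R_{tk}$ are evaluated at $g$, and expectations are under $Q$. We take $\eta\le1$ small, and constants do not depend on $\eta$, $g$ or $P'$.

Let $h=g-g_0$ and $\overline Q=\prod_t(1+h_t\zeta_t)\,Q$, with marginal $\overline P$. By (T2), $\overline Q$ satisfies the model at $g$, and $|d\overline Q/dQ-1|\le C\eta$. The function $s=dP'/dP-d\overline P/dP$ therefore satisfies
\[
|s|\le C\eta,\qquad \E[sR_{tk}\mid H_t]=0 .
\]
Put $n_{tk}=\E[sU_t^{(k)}\mid H_t]$ for $0\le k\le T+1-t$. Since $\E[|U_t|\mid H_t]\le C$, we have $|n_{tk}|\le C\eta$.

The bounded variable $\xi_t=\E[\zeta_t\mid H_{t+1}]$ satisfies $\E[\xi_t\mid H_t]=0$ and $\E[\xi_tU_t\mid H_t]=1$. Because $\pi$ has at least $T+1$ support points, there are polynomials $\chi_0,\ldots,\chi_T$ with $\int a^j\chi_k(a)\,\pi(da)=1\{j=k\}$ for $j,k\le T$. They are bounded on the support of $\pi$, which is a bounded set.

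We construct functions $w_t(a)$ of $(H_t,a)$ such that $|w_t|\le C\eta$ and
\begin{gather}
\int a^kw_t(a)\,\pi(da)=n_{tk},\qquad 0\le k\le T+1-t, \label{eqw1}\\
\E[w_{t+1}(a)\mid H_t]=w_t(a),\qquad \E[U_tw_{t+1}(a)\mid H_t]=a\,w_t(a). \label{eqw2}
\end{gather}
Start with $w_1=\sum_{k\le T}n_{1k}\chi_k$. Given $w_t$, the function
\[
\overline w(a)=w_t(a)\big\{1+(a-\E[U_t\mid H_t])\xi_t\big\}
\]
satisfies \eqref{eqw2} in place of $w_{t+1}$. For $0\le k\le T-t$, let $e_k=n_{t+1,k}-\int a^k\overline w\,d\pi$. By \eqref{eqw1}, with the convention $R_{t0}=0$,
\[
\E[e_k\mid H_t]=\E[sR_{tk}\mid H_t]=0,\qquad
\E[U_te_k\mid H_t]=n_{t,k+1}-\int a^{k+1}w_t\,d\pi=0 .
\]
Hence $w_{t+1}=\overline w+\sum_{k\le T-t}e_k\chi_k$ satisfies \eqref{eqw2}, satisfies \eqref{eqw1} at $t+1$, and is bounded by $C\eta$.

Now define $Q'=\overline Q+w_{T+1}\cdot(P\otimes\pi)$. For small $\eta$, we have $\overline Q\ge(c_1/2)P\otimes\pi$ and $|w_{T+1}|\le c_1/2$, so $Q'$ is nonnegative. Its marginal is $P'$, because $\int w_{T+1}\,d\pi=n_{T+1,0}=s$. For bounded $\varphi(H_t,a)$, \eqref{eqw2} gives
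\[
\E[\varphi(H_t,a)(U_t-a)w_{T+1}(a)]=\E[\varphi(H_t,a)(U_t-a)w_{t+1}(a)]=0 .
\]
Integrating over $\pi$ and adding the same identity for $\overline Q$ shows that $\E_{Q'}[U_t\mid H_t,\mu]=\mu$. \qed

\subsection{Proof of Theorem \ref{th3}}
Let $\mathcal N$ be the space of mean zero functions in $L^2(P)$ that are orthogonal to $\M$.

\begin{lemma}
\label{lem4}
\begin{enumerate}
\item[(i)] For each $h\in\Gamma$ and $v\in\mathcal V$, there is a regular path in direction $h$ with score $\E[v+\sum_th_t\zeta_t\mid W]$.
\item[(ii)] If a regular path in direction $h$ has score $s$, then $\Pi s=S_h$ and $\theta'(0)=\E[\phi s]+\E[\ell(W,h)]$. Moreover, \eqref{eqJ} holds and $\|S_h\|\le C\|h\|_2$.
\item[(iii)] For fixed $h$, the scores in (i) are dense in $S_h+\mathcal N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\zeta_{t\tau}$ be \eqref{eqzeta} computed under $(1+\tau v)Q$. Conditional laws under this measure have densities $1+O(\tau)$ relative to those under $Q$, so $\zeta_{t\tau}=\zeta_t+O(\tau)$ uniformly. Put
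\[
\overline h_t=h_t\,1\{|h_t|\le|\tau|^{-1/2}\},\qquad
\Lambda_\tau=(1+\tau v)\prod_t(1+\tau\overline h_t\zeta_{t\tau}).
\]
Then $\Lambda_\tau\to1$ uniformly, and $\Lambda_\tau=1+\tau(v+\sum_th_t\zeta_t)+o(\tau)$ in $L^2(Q)$. Conditioning on $W$ shows that the law of $W$ under $\Lambda_\tau Q$ is differentiable in quadratic mean with the stated score. By (T1) and (T2), $\varepsilon_t$ has mean $\tau\overline h_t$ given $\G_t$ under $\Lambda_\tau Q$.

It remains to undo the truncation. Define recursively
\[
Y_t'=(g_{0t}+\tau h_t)(H_t')+\mu+\varepsilon_t-\tau\overline h_t(H_t),
\]
where $H_t'$ is $H_t$ with $Y_1,\ldots,Y_{t-1}$ replaced by $Y_1',\ldots,Y_{t-1}'$. Let $P_\tau$ be the law of $W'=H_{T+1}'$ under $\Lambda_\tau Q$. Since $H_t'$ is $\G_t$-measurable, $(P_\tau,g_0+\tau h)$ is compatible with the model. Polynomial growth and Assumption \ref{a1} keep all its moments bounded. Finally, $W'=W$ unless some $|h_t|$ exceeds $|\tau|^{-1/2}$, an event of probability $O(\tau^4)$. The Hellinger distance between the laws of $W$ and $W'$ is thus $O(\tau^2)$, and the score is unchanged.

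(ii) Let $p_\tau$ be densities of the path and let $\varphi(W)$ have polynomial growth. By the Cauchy--Schwarz inequality and the bounded fourth moments of $\varphi$, $\int\varphi^2(\sqrt{p_\tau}-\sqrt{p_0})^2\to0$. Hence
\[
\frac{\E_{P_\tau}[\varphi]-\E[\varphi]}{\tau}=\int\varphi\,(\sqrt{p_\tau}+\sqrt{p_0})\,\frac{\sqrt{p_\tau}-\sqrt{p_0}}{\tau}\longrightarrow\E[\varphi s].
\]
This gives the formula for $\theta'(0)$. For bounded $b$, we have $\E_{P_\tau}[b(H_t)'R_t(g_0+\tau h)]=0$, and the integrand is a polynomial in $\tau$. Differentiating at zero yields $\E[R_ts\mid H_t]=J_t[h]$.

Each $\Phi_{tu}\tR_us$ is integrable, so backward induction gives $\E[\tR_ts\mid H_t]=\tJ_t[h]$. By \eqref{eqproj}, $\Pi s=S_h$. Equation \eqref{eqJ} follows because $s-S_h\perp\M$. The path in (i) with $v=0$ shows that these objects exist for every $h$ and that $\|S_h\|\le\|\sum_th_t\zeta_t\|\le C\|h\|_2$.

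(iii) By (ii) with $h=0$, the functions $\E[v\mid W]$ lie in $\mathcal N$. An element of $\mathcal N$ orthogonal to all of them has mean zero and is orthogonal to $\mathcal V$. The proof of Theorem \ref{th1} places it in $\M$, so it is zero. These functions are therefore dense in $\mathcal N$. By (ii), $\E[\sum_th_t\zeta_t\mid W]\in S_h+\mathcal N$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Part (a) follows from Lemma \ref{lem4}(ii) and (iii). Let $\mathcal T$ be the closure of the linear space $\{S_h:h\in\Gamma\}$. The equivalence in (b) is the Riesz representation theorem on $\mathcal T$.

We use the convolution theorem \citep[Theorem 25.20]{vdv}. It states that, if the scores of a family of paths form a linear space and $\theta'(0)=\E[\psi s]$ for some $\psi$ in its closure, then the limit law of a regular estimator has $N(0,\|\psi\|^2)$ as a convolution factor.

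If $\A$ is empty, there are directions with $\E[\ell(W,h)]=1$ and $\I(h)$ arbitrarily small. So there are paths with $\|s\|$ arbitrarily small and $\theta'(0)\ge1/2$. A path with $s=0$ contradicts regularity directly, since the laws of the sample under $P_{1/\sqrt N}$ and $P$ then merge in total variation. Otherwise, apply the convolution theorem to each path separately. The limit law of a regular estimator would have normal factors of arbitrarily large variance, which is impossible.

Suppose that $\A$ is nonempty. For $m\in\M$,
\[
\|\phi+m\|^2=\|\phi-\Pi\phi\|^2+\|m+\Pi\phi\|^2 .
\]
Moreover, $m\in\A$ exactly when $m+\Pi\phi$ has inner product $\E[\ell(W,h)+\phi S_h]$ with each $S_h$. The solution of smallest norm lies in $\mathcal T$, and its squared norm is the supremum in (c). This proves the formula for $\Psi^*$ and shows that
\begin{equation}
\label{eqT}
\psi^*\in\mathcal N\oplus\mathcal T .
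\end{equation}
By Lemma \ref{lem4}, the scores in part (i) of that lemma form a linear space with closure $\mathcal N\oplus\mathcal T$. Along every regular path, $\E[\psi^*s]=\E[\phi s]+\E[m^*S_h]=\theta'(0)$. The convolution theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th4} and Corollary \ref{cor1}}
Fix a fold and drop its index. Norms and expectations refer to a fresh copy of $W$, with the estimates held fixed. Write $h=\widehat g-g_0$, $r=r(W,g_0)$ and $\widehat m=\widehat\rho'r$.

Let $\Delta=\sum_t|h_t|$ and $\overline U=1+\Delta+\sum_t|U_t|$. Then $\|\Delta\|_{4T}=O_p(\delta_N)$ and $\|\overline U\|_{4T}=O_p(1)$. Let $\dot r_l[h]=-\partial_\tau r_l(W,g_0+\tau h)|_{\tau=0}$. Expanding the products gives, uniformly in $l$,
\begin{equation}
\label{eqenv}
\begin{gathered}
|r_l(W,\widehat g)|\le C\overline U^{T-1},\qquad |r_l(W,\widehat g)-r_l|\le C\Delta\overline U^{T-2},\\
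|r_l(W,\widehat g)-r_l+\dot r_l[h]|\le C\Delta^2\overline U^{T-2}.
\end{gathered}
\end{equation}
The first two bounds also hold for the derivatives in the directions $d_j$, after multiplying by the envelope in Assumption \ref{a4}.

\begin{lemma}
\label{lem5}
With probability approaching one, $|M-G\widehat\rho|_\infty\le2\kappa$. Moreover, $\|\widehat m-m^*\|\pto0$.
\end{lemma}
\begin{proof}
For the mean $\overline X$ of $n$ i.i.d.\ copies of $X\in\mathbb R^d$, Nemirovski's inequality \citep[Lemma 14.24]{bvdg} gives
\[
\E|\overline X-\E X|_\infty\le\big(8\ln(2d)\,\E|X|_\infty^2/n\big)^{1/2}.
\]
Apply it conditionally on $\widehat g$, and use \eqref{eqenv} and H\"older's inequality to replace $\widehat g$ by $g_0$. It follows that all entries of $\widehat M$, of $\widehat G$, and of the sample covariance matrix of $(\ell(W,\widehat g),r(W,\widehat g))$ are uniformly within $O_p(\delta_N)$ of their population values at $g_0$.

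Uniformly over $|\rho|_1\le L$, the constraint function is therefore within $O_p(L\delta_N)=o_p(\kappa)$ of $|M-G\rho|_\infty$. The objective is within $O_p(L^2\delta_N)$ of $\|\phi+\rho'r\|^2$, and $L^2\delta_N\le C\sqrt N(L\delta_N)^2\to0$. So $\rho_N$ is feasible with probability approaching one. This gives the first claim and $\|\phi+\widehat m\|^2\le\Psi^*+o_p(1)$. Expanding the square around $\psi^*$,
\[
\|\widehat m-m^*\|^2\le o_p(1)+2\big|\E[(\Pi\psi^*)(\widehat m-m^*)]\big| .
\]
Fix $\eta>0$. By \eqref{eqT}, Assumption \ref{a4} and Lemma \ref{lem4}(ii), there is a fixed finite combination $h'=\sum_jy_jd_j$ with $\|\Pi\psi^*-S_{h'}\|\le\eta$. For it, $\E[S_{h'}(\widehat m-m^*)]=y'(G\widehat\rho-M)=o_p(1)$. Hence $\|\widehat m-m^*\|^2\le o_p(1)+2\eta\|\widehat m-m^*\|$. Since $\eta$ is arbitrary, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
Let $\widehat\psi=\ell(W,\widehat g)+\widehat\rho'r(W,\widehat g)$. By \eqref{eqenv}, \eqref{eqJ}, Assumption \ref{a5}(b) and $m^*\in\A$,
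\begin{align*}
\E[\widehat\psi]-\theta_0&=\E[\ell(W,h)]-\E[\widehat mS_h]+O_p(L\delta_N^2)\\
&=x'(M-G\widehat\rho)+\E[(m^*-\widehat m)S_e]+O_p(L\delta_N^2).
\end{align*}
Each term in the last line is $o_p(N^{-1/2})$, by Lemma \ref{lem5}, the bound $\|S_e\|\le C\|e\|_2$ and Assumption \ref{a5}. In addition,
\[
\|\widehat\psi-\theta_0-\psi^*\|\le O_p(L\delta_N)+\|\widehat m-m^*\|=o_p(1).
\]
The evaluation fold is independent of $(\widehat g,\widehat\rho)$. By the conditional Chebyshev inequality, the sum of $\widehat\psi_i-\theta_0-\psi^*(W_i)$ over that fold is $o_p(\sqrt N)$. Adding the folds gives the expansion, and the central limit theorem gives the limit law.

The conditional Markov inequality gives $N^{-1}\sum_i(\widehat\psi_i-\theta_0-\psi^*(W_i))^2\pto0$, so $\widehat\Psi\pto\Psi^*$. Regularity follows from Le Cam's third lemma, since $\E[\psi^*s]=\theta'(0)$ along every regular path.
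\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
We verify Assumption \ref{a5} with $\delta_N=\sqrt{\ln(2Nq)/N}$. The set $\A$ is nonempty because $\I$ is positive definite.

The map $u(\beta)=(2^{-l/2}\E[r_l(W,g_\beta)])_{l\ge1}$ is a polynomial with values in the space of square-summable sequences. By Assumption \ref{a4}, it vanishes on $\mathcal B$ only at $\beta_0$. The span of the $r_l$ is dense in $\M$, so \eqref{eqJ} and the positivity of $\I$ make its derivative at $\beta_0$ injective. Hence the norm of $u(\beta)$ is at least a positive multiple of $|\beta-\beta_0|_1$ on $\mathcal B$. Chebyshev's inequality, applied to the finitely many coefficients of the polynomial, shows that its truncated sample version is uniformly within $O_p(N^{-1/2})$ of $u$. So $\widehat\beta-\beta_0=O_p(N^{-1/2})$, which gives (a) and (b) with $e=0$.

For (c), consider the continuous linear map $m\mapsto(\E[mS_{d_j}])_{j\le q}$. It maps $\M$ onto $\mathbb R^q$, and therefore also maps the dense span of the $r_l$ onto $\mathbb R^q$. Fix a linear right inverse with values in that span. Take finite combinations of the $r_l$ converging to $m^*$ and correct them with this inverse. The corrected sequence lies in $\A$ and still converges to $m^*$. Since $p,L\to\infty$, passing through it slowly enough gives vectors $\rho_N\in\mathbb R^p$ with $|\rho_N|_1\le L$ and $G\rho_N=M$ for large $N$.
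\end{proof}

\subsection{Proof of Theorem \ref{th5}}
Let $e_1,\ldots,e_T$ be independent $N(0,1)$ variables and let $\nu=\E|e_1|$. All other primitive variables below are independent of these and of each other.

\begin{proof}[Proof of (a)]
Let $\mu$, $\omega$ and an observed baseline covariate $X$ be $N(0,1)$. Set $\varepsilon_t=e_t$, $D_t=0$ for $t<T$, and
\[
D_T=X\varsigma+\omega,\qquad \varsigma=\prod_{j=T-K+1}^{T-1}\sgn e_j .
\]
Given $\mu$, the vector $(X,D_T,Y_1,\ldots,Y_T)$ has a positive density, so the assumptions hold.

Take $h_t=D_t$. Replacing $g_0$ by $g_0+\beta h$ changes $R_{tk}$ only if $t+k=T$, and then by $-\beta D_TU_{t+1}\cdots U_{T-1}$. If $k<K$, then $T-K+1\le t\le T-1$. The factor $\sgn e_t$ in $\varsigma$ is then centered and independent of $\G_t$ and of the other factors, and so is $\omega$. The change has conditional mean zero. All conditions of degree below $K$ thus hold for every $\beta$. Since $S_h\perp\M_{K-1}$ and $\E[\ell(W,h)]=1$, we get $\Psi_{K-1}=\infty$.

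Now take any $h\in\Gamma$. Its components $h_j$ are constant for $j<T$. Any proper subset of $e_{T-K+1},\ldots,e_{T-1}$ is independent of $\varsigma$, so
\[
\E\Big[\prod_{j=T-K+1}^{T-1}(U_j-h_j)\,\Big|\,\varsigma,\mu,X,\omega\Big]=\prod_{j=T-K+1}^{T-1}(\mu-h_j)+\nu^{K-1}\varsigma .
\]
The variable $X$ is centered and independent of $(U_1,\ldots,U_T)$. Also, $X\varsigma$ is $N(0,1)$ and independent of $\varsigma$, so $\E[Xh_T(D_T)]=0$. Consequently,
\[
\E[XR_{T-K,K}(g_0+h)]=-\nu^{K-1}\E[X\varsigma\,h_T(X\varsigma+\omega)]=-\nu^{K-1}\E[h_T'(D_T)],
\]
where the last step is Gaussian integration by parts. Every $g$ satisfying this one condition has average derivative $\theta_0$. The same identity shows that $\nu^{1-K}XR_{T-K,K}\in\A\cap\M_K$, so $\Psi_K<\infty$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $Y_0\sim N(0,1)$, let $\omega$ be uniform on $[-1,1]$, and set $\mu=\delta\omega$. Generate $Y_t=(1-\delta)Y_{t-1}+\mu+\varepsilon_t$ with $\varepsilon_t=\sigma_te_t$. Here $\sigma_t=1$ for $t\ne T-1$, and
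\[
\sigma_{T-1}^2=1+\frac12\prod_{j=T-K+1}^{T-2}\sgn e_j ,
\]
where an empty product equals one. The assumptions hold, and $\G_t=\sigma(Y_0,\omega,e_1,\ldots,e_{t-1})$ is the same for all $\delta>0$.

Let $h_t=Y_{t-1}$. The variables $R_{tk}$ and $\dot R_{tk}[h]$ are polynomials in $\delta$ whose coefficients have all moments. We first evaluate them at $\delta=0$, keeping the same $\G_t$. There $U_t=\varepsilon_t$ and $Y_t=Y_{t-1}+\varepsilon_t$, so $\dot R_{t1}[h]=\varepsilon_t$ has conditional mean zero.

For $k\ge2$, minus the derivative of $U_u^{(k)}$ is $\sum_jY_{j-1}\prod_{i\ne j}\varepsilon_i$, with $i$ and $j$ ranging from $u$ to $u+k-1$. Only the term $j=u+k-1$ can have a nonzero mean given $\G_u$, and that mean is
\[
1\{k=2\}+\E\big[\varepsilon_u\cdots\varepsilon_{u+k-3}\,(\sigma_{u+k-2}^2-1)\mid\G_u\big].
\]
Hence $\E[\dot R_{tk}[h]\mid\G_t]=0$ unless $t+k=T$, in which case it equals
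\[
\frac12\,\E\Big[e_{t+1}\cdots e_{T-2}\prod_{j=T-K+1}^{T-2}\sgn e_j\,\Big|\,\G_t\Big].
\]
This is zero for $2\le k<K$, because the factor $\sgn e_t$ is unpaired. It equals $\nu^{K-2}/2$ for $k=K$.

Consider the $T$ moment functions $R_{11},\ldots,R_{T-1,1},R_{T-K,K}$. As $\delta\to0$, their expected Jacobian with respect to $(\lambda_2,\ldots,\lambda_T,\beta)$ converges to a nonsingular block triangular matrix, and their variances stay bounded. A linear combination of them with bounded coefficients therefore lies in $\A\cap\M_K$. This gives $\Psi_K\le C$.

For the lower bound, the calculation above shows that $\|J_{tk}[h]\|\le C\delta$ for $k<K$. Let $m=\sum_t\sum_{k<K}b_{tk}R_{tk}$ with bounded coefficients, and extend them to a chain by Lemma \ref{lem2}. Since $|\mu|\le1$ and $\sigma_t^2\ge1/2$, any functions $A,B$ of $H_t$ satisfy
\[
A^2+B^2\le2(A+B\mu)^2+3B^2\le6\,\E[(A+BU_t)^2\mid\G_t].
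\]
Thus $\|A_{tk}\|^2+\|B_{tk}\|^2\le6\|c_{t+1,k}\|^2$. Going backward through \eqref{eqchain} gives $\|b_{tk}\|\le C\|m\|$, with $C$ depending only on $T$. By \eqref{eqJ}, $|\E[mS_h]|\le C\delta\|m\|$, and this extends to all of $\M_{K-1}$ by continuity. Membership in $\A$ requires $\E[mS_h]=1$, and here $\phi=0$. Therefore $\Psi_{K-1}\ge(C\delta)^{-2}$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $Q_0$ and $Q_1$ satisfy the assumptions with the same $g_0$ and $\pi$. Then so does $Q_\tau=(1-\tau)Q_0+\tau Q_1$. By \eqref{eqJ}, the information under $Q_\tau$ is
\[
\I_K(h;\tau)=\sup_b\Big\{2\,\E_{Q_\tau}\sum_tb_t'\dot R_t[h]-\E_{Q_\tau}\Big(\sum_tb_t'R_t\Big)^2\Big\},
\]
where $b$ ranges over bounded instruments for degrees at most $K$. As a finite supremum of affine functions of $\tau$, it is convex and lower semicontinuous, hence continuous on $[0,1]$.

For $\tau\in(0,1)$, the $L^2$ norms are equivalent, so $\M_K$ is a fixed Hilbert space. On it, $\I_K(h;\tau)=\langle j_\tau,\Omega_\tau^{-1}j_\tau\rangle$, where the vector $j_\tau$ and the boundedly invertible operator $\Omega_\tau$ are affine in $\tau$. So $\I_K(h;\tau)$ is real analytic on $(0,1)$. It follows that if $\I_K(h)>\I_{K-1}(h)$ at one endpoint, then the same holds for all but countably many $\tau$.

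For each $K$, take the design in (a) with $X$ replaced by the constant one and all other covariates set to zero. Use the given $g_0$ to generate the outcomes, and give $\mu$ its law under $Q$. The laws of $W$ given $\mu$ are mutually equivalent, so Assumption \ref{a3} holds with the same $\pi$. As in (a), $\I_{K-1}(h)=0$. Also, $\E[\dot R_{T-K,K}[h]]=\nu^{K-1}$, so $\I_K(h)>0$.

Mixing these $T-2$ laws one at a time, with weights outside the exceptional sets, gives a law $Q^*$ at which all the inequalities are strict. Applying the same argument to $Q$ and $Q^*$ completes the proof.
\end{proof}

\end{document}
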